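# The Price of Path Dependence in Online Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Online monotone optimization scores a strategy profile by integrating the game map along a segment from a reference point $o$. The negative of this loss is called *auto*-welfare. The loss can be non-convex, and Gemp and Mahadevan asked for efficient approximations to its minimizer in retrospect. We find the exact additive threshold for such approximations.

For $\mu$-strongly monotone maps ($\mu\ge0$) with curl at most $\kappa$, let $\gamma=(\sqrt{\mu^2+\kappa^2}-\mu)/4$. For bounded maps on a compact convex set, a modified online descent exceeds the loss of any comparator $u$ by at most $\gamma\|u-o\|^2$ per round, plus $O(\sqrt T)$ in total. A regularized equilibrium gives the same guarantee offline.

On the unit ball of $\mathbb R^n$ with $o=0$, any fixed improvement of $\gamma$ is NP-hard and needs exponentially many queries. Online, it is impossible even with unlimited computation for horizons up to a small multiple of $n$. The query bound holds, with the same $\gamma$, for every additive way of assigning losses to games that returns the potential of a potential game. The hard games have Lipschitz constants that are independent of $n$ but grow as the threshold is approached.

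## 1 Introduction

Algorithmic game theory often studies a game through one function of all the players' strategies. In a convex potential game there is an obvious choice. The potential can be minimized efficiently, and online convex optimization (OCO) gives regret bounds that do not depend on the dimension. Monotone games keep the convexity of this setting but need not have a potential.

Gemp and Mahadevan (2016; 2017) replace the potential by a path integral of the game map. They prove sublinear *one-step* regret, which integrates directly from the comparator to the learner's strategy. Regret in the usual sense is a difference of losses, which they call *two-step* regret. They control it for smooth maps when the reference point follows the learner. They also show that the loss can be non-convex. Their experiments therefore use the equilibrium of the averaged game in place of the best strategy in retrospect, and they leave the efficient approximation of that strategy open.

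Two questions follow. How well can this loss be minimized? Would a different loss, built from other paths or from a decomposition of the game, extend OCO more successfully? One number answers both:

$$\gamma=\gamma(\mu,\kappa)=\frac{\sqrt{\mu^2+\kappa^2}-\mu}{4}. \tag{1}$$

Here $\mu$ is the modulus of strong monotonicity and $\kappa$ bounds the curl. The number $\gamma$ vanishes for potential games, equals $\kappa/4$ when $\mu=0$, and is about $\kappa^2/(8\mu)$ when the curl is small. Our contributions are

- online and offline algorithms whose excess loss per round is $\gamma$ times the squared distance from the reference point to the comparator,
- a matching exponential query lower bound on the unit ball, for every additive loss rule that extends the potential,
- matching NP-hardness, and a matching regret lower bound in high dimension, for *auto*-welfare,
- and a description of the smooth functions that arise as path integral losses from a corner of the domain.

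## 2 Technical Background

Norms are Euclidean, $\mathcal X\subset\mathbb R^n$ is compact and convex with nonempty interior, and $\mathbb B$ is the unit ball. The *game map* $F:\mathcal X\to\mathbb R^n$ lists the gradient of each player's cost in that player's own strategy. We identify a game with its map and assume that the map is continuous. Every continuous map on $\mathbb B$ arises from $n$ players with scalar strategies, by integrating its $i$th coordinate in the $i$th variable.

A point $\hat x\in\mathcal X$ solves the variational inequality $VI(F,\mathcal X)$ if $\langle F(\hat x),\hat x-u\rangle\le0$ for all $u\in\mathcal X$. A solution always exists (Facchinei and Pang 2003).

For the integral along a segment we write

$$\int_{a\to b}F=\int_0^1\langle F(a+t(b-a)),\,b-a\rangle\,dt .$$

In round $t$ of online monotone optimization, the learner plays $x_t\in\mathcal X$. It then receives a monotone map $F_t$ and a reference point $o_t\in\mathcal X$, and pays the *path integral loss* $f_t(x_t)=\int_{o_t\to x_t}F_t$. Additive constants play no role, so we omit them. *Auto*-welfare is $-f_t$. Throughout, regret means two-step regret,

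$$\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

The lower bounds use two published facts.

**Fact 1** (Ball 1997, Lemma 2.2). *If $\theta$ is uniform on the unit sphere of $\mathbb R^d$, $\|x\|\le1$ and $\tau>0$, then $\Pr[\langle\theta,x\rangle\ge\tau]\le e^{-d\tau^2/2}$.*

**Fact 2** (Guruswami and Sudan 1999). *Let $\mathbb F$ be a finite field, $\Gamma\subseteq\mathbb F^2$ and $1\le d<|\mathbb F|$. The polynomials of degree at most $d$ whose graphs contain more than $\sqrt{d|\Gamma|}$ points of $\Gamma$ can be listed in time polynomial in $|\mathbb F|$.*

## 3 *Auto*-Welfare & the Price of Path Dependence

We measure path dependence by circulation per unit area.

**Definition 1** ($(\mu,\kappa)$-Game). *Let $\mu\ge0$ and $\kappa>0$. A map $F$ is a $(\mu,\kappa)$-game if*

$$\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2\qquad\text{and}\qquad\Big|\oint_{\partial\triangle}F\Big|\le\kappa\cdot\mathrm{Area}(\triangle)$$

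*for all $x,x'\in\mathcal X$ and all triangles $\triangle\subseteq\mathcal X$.*

Suppose $F$ is Lipschitz with Jacobian $J$. By mollification and Stokes' theorem, the second condition holds if $\|J-J^\top\|\le\kappa$ almost everywhere.

### 3.1 Anchored Monotone Descent

The loss has a useful linear upper bound, provided that the game map is first pulled toward the reference point.

**Lemma 1** (Anchored Linear Bound). *Let $F$ be a $(\mu,\kappa)$-game and $f(x)=\int_{o\to x}F$. For all $x,u\in\mathcal X$,*

$$f(x)-f(u)\le\langle F(x)+2\gamma(x-o),\,x-u\rangle+\gamma\|u-o\|^2. \tag{2}$$

This suggests Algorithm 1. On a product domain, each player can run it using only its own coordinates.

---

**Algorithm 1** Anchored Monotone Descent

input: a step size $\eta>0$, the constant $\gamma$, and $x_1\in\mathcal X$
**for** $t=1,2,\dots$ **do**
  $x_{t+1}=\Pi_{\mathcal X}\big(x_t-\eta\,[F_t(x_t)+2\gamma(x_t-o_t)]\big)$
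**end for**

---

**Theorem 1** (Upper Bounds). *Let $F_1,\dots,F_T$ be $(\mu,\kappa)$-games with arbitrary references $o_t\in\mathcal X$. Suppose $\|F_t\|\le G$ and $\mathcal X$ has diameter $D$.*

*(a) For any comparators $u_t\in\mathcal X$ with path length $V=\sum_{t<T}\|u_{t+1}-u_t\|$, Algorithm 1 satisfies*

$$\sum_t\big(f_t(x_t)-f_t(u_t)\big)\le\gamma\sum_t\|u_t-o_t\|^2+\frac{D^2+2DV}{2\eta}+\frac{\eta T}{2}(G+2\gamma D)^2 .$$

*(b) Let $\bar F$ and $\bar o$ be the averages of the $F_t$ and the $o_t$. Let $\hat x$ solve the variational inequality on $\mathcal X$ for the map $\bar F(x)+2\gamma(x-\bar o)$. Then for every $u\in\mathcal X$,*

$$\sum_t\big(f_t(\hat x)-f_t(u)\big)\le\gamma\sum_t\|u-o_t\|^2 .$$

*(c) If all references coincide, the total auto-welfare $W=-\sum_tf_t$ satisfies*

$$W(\hat x)\ge\frac{2\mu}{\mu+\sqrt{\mu^2+\kappa^2}}\,\max_{\mathcal X}W .$$

The proofs are in Appendix A.1. The map in (b) is $(\mu+2\gamma)$-strongly monotone. For Lipschitz games, the projection method therefore converges to $\hat x$ geometrically, at a rate independent of $n$ (Facchinei and Pang 2003).

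On $\mathbb B$ with $o_t=0$, the offline error is at most $\gamma$ per round. With $\eta=1/\sqrt T$, the regret is at most $\gamma T+O(\sqrt T)$.

The plain equilibrium can do twice as badly. On the unit disk, the $(0,\kappa)$-game $F(a,b)=\frac\kappa2(-b,a-1)$ has equilibrium $(1,0)$ and loss $-\kappa b/2$. The equilibrium misses the optimum by $\kappa/2=2\gamma$.

### 3.2 A Lower Bound for Every Loss Rule

For the lower bounds we take $\mathcal X=\mathbb B$ and put all references at $0$. Let $\mathcal G_n(\mu,\kappa,L)$ be the set of $(\mu,\kappa)$-games on $\mathbb B\subset\mathbb R^n$ that are $L$-Lipschitz and bounded in norm by $L$.

The term $\gamma$ might seem to be a defect of straight paths. To test this, we keep only two properties of the path integral loss.

**Definition 2** (Loss Rule). *A loss rule $\mathcal P$ assigns to each Lipschitz monotone map $F$ on $\mathbb B$ a Borel function $\mathcal PF:\mathbb B\to\mathbb R$ vanishing at $0$, such that*

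1. *$\mathcal P(F+F')=\mathcal PF+\mathcal PF'$, and*
2. *$\mathcal P(\nabla g)=g-g(0)$ for every convex $g$ with Lipschitz gradient.*

*The rule is continuous if each $\mathcal PF$ is continuous, and $\mathcal PF_i\to\mathcal PF$ uniformly whenever $F_i\to F$ uniformly with bounded Lipschitz constants.*

The first property says that playing two games at once costs the sum of their losses. The second says that the rule extends OCO. A rule need not be local, symmetric, bounded or computable.

A *query* at $x\in\mathbb B$ returns $F(x)$ and all derivatives of $F$ at $x$. Algorithms may be randomized and may depend on $\mathcal P$.

**Theorem 2** (No Rule Beats $\gamma$). *Fix $\mu\ge0$, $\kappa>0$ and $\delta\in(0,1)$. There are $L,c,n_0>0$, depending only on these three numbers, with the following property. For every $n\ge n_0$, every loss rule $\mathcal P$, and every algorithm making at most $e^{cn}$ queries, there is a $C^\infty$ game $F\in\mathcal G_n(\mu,\kappa,L)$ on which the output $x$ satisfies*

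$$\mathbb E\Big[\mathcal PF(x)-\inf_{\mathbb B}\mathcal PF\Big]\ge(1-\delta)\gamma .$$

*Likewise, an online learner whose only information is a total of $e^{cn}$ queries has expected regret at least $(1-\delta)\gamma T$ on some such game, repeated $T$ times.*

The proof (Appendices A.3 and A.4) uses a cycle of games. We place a polygon in a random plane and attach two games to each edge. The two have opposite curl, and neither can be told apart from a potential game with few queries. A rule may treat any one edge favorably. However, the increments of a function around a closed polygon sum to zero, while the circulation does not. On average over the edges, the rule must pay the difference.

### 3.3 NP-Hardness and Unlimited Computation

For *auto*-welfare, the threshold persists when the algorithm can inspect a program for the game.

**Theorem 3** (NP-Hardness). *Fix rational $\mu\ge0$ and $\kappa>0$, and $\delta\in(0,1)$. There are a constant $L$ and a family of two-player games in $\bigcup_n\mathcal G_n(\mu,\kappa,L)$, each evaluable in polynomial time from its description, on which both of the following tasks are NP-hard. Here $f=-W$ is the path integral loss.*

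*(a) Find $x$ with $f(x)\le\min f+(1-\delta)\gamma$.*

*(b) Find $x$ with $W(x)\ge(1-\xi^2+\delta)\max W$, where $\xi=\kappa/(2\mu+\kappa)$ and $\delta\le\xi^2$.*

For $\mu>0$, the number $1-\xi^2$ is less than twice the ratio in Theorem 1(c). For $\mu=0$, no positive constant ratio is achievable unless P = NP. The proof is in Appendix A.5.

In high dimension, the online obstacle is statistical as well.

**Theorem 4** (Full Information). *Fix $\mu\ge0$, $\kappa>0$ and $\delta\in(0,1)$. There are $L,c,n_0>0$ such that the following holds for $n\ge n_0$ and $T\le cn$. Consider any randomized learner that has unlimited computation and sees all of $F_t$ after round $t$.*

*(a) For the path integral loss, some fixed sequence in $\mathcal G_n(\mu,\kappa,L)$ forces expected regret at least $(1-\delta)\gamma T$.*

*(b) For any continuous loss rule, some fixed sequence in $\mathcal G_n(\mu,\kappa,L)$ forces expected regret at least $\gamma T/5$.*

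The proof is in Appendix A.6. Part (b) shows that no continuous loss rule extends the dimension-free no-regret guarantee of OCO to monotone games.

Some restriction on $T$ is necessary. Exponential weights over a $1/T$-net has regret $O(L\sqrt{nT\log T})$ for the path integral loss. By Theorem 2, any learner achieving such a bound needs exponentially many queries.

### 3.4 Which Functions Are Path Integral Losses?

Without a bound on the curl, very little of convexity survives. Call $o$ a *corner* of $\mathcal X$ if there are a unit vector $e$ and $c_0>0$ with $\langle e,x-o\rangle\ge c_0\|x-o\|$ on $\mathcal X$. Any vertex of a box is a corner.

**Theorem 5** (Radial Convexity). *Every path integral loss of a monotone map is convex along each segment from $o$. Conversely, let $o$ be a corner, and let $g$ be $C^2$ near $\mathcal X$ and convex along each segment of $\mathcal X$ from $o$. For every $\epsilon>0$, the function $g(x)-g(o)+\epsilon\|x-o\|^2$ is the path integral loss of a Lipschitz monotone map.*

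The proof is in Appendix A.7.

### 3.5 Summary

Table 1 collects the bounds. For algorithms with subexponentially many queries, *auto*-welfare is an optimal loss rule in the worst case, and anchoring is an optimal way to minimize it.

| Resource limit | *Auto*-welfare | Other loss rules |
|---|---|---|
| $e^{cn}$ queries | exactly $\gamma$ | at least $\gamma$ |
| Polynomial time, offline, if P ≠ NP | exactly $\gamma$ | not studied |
| Unlimited computation, online, $T\le cn$ | exactly $\gamma$ | at least $\gamma/5$, if continuous |

Table 1: Thresholds for the excess loss per round on the unit ball with reference $0$. Online upper bounds omit an $O(T^{-1/2})$ term. The entries equal to $\gamma$ are approached as $\delta\to0$, with $L$ and $c$ depending on $\delta$.

## 4 AGT Background and Related Work

The closest work is that of Gemp and Mahadevan (2016; 2017). The loss, the two regrets, the non-convex example and the use of Stokes' theorem to compare the regrets are theirs. Lemma 1 starts from that comparison. To our knowledge, no approximation threshold for their optimum in retrospect has been published.

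Other recent work concerns different objectives. Vyas and Bullins (2026) bound $\sum_t\langle F_t(u),x_t-u\rangle$, which, like one-step regret, is not a difference of losses. Lee, Ryu, and Yun (2026) split a monotone map into a gradient and a remainder in order to find its equilibrium faster. Anagnostides, Kalavasis, and Sandholm (2024) give barriers to maximizing ordinary welfare by no-regret learning. In our hard games the equilibrium is easy to find.

Several of our tools are borrowed. Anchoring is Tikhonov regularization, and the analysis of the descent step is Zinkevich's (2003). Following a modified field to obtain an optimal approximation resembles non-oblivious local search (Filmus and Ward 2014) and linearizable optimization (Pedramfar and Aggarwal 2024). Pedramfar et al. (2026) study the hardness of approximate online optimization for other non-convex classes.

Hiding a random direction is a standard method for oracle lower bounds, in the tradition of Nemirovski and Yudin (1983). Dobzinski and Vondrák (2012) used list decoding to turn such bounds into computational hardness. Appendix A.6 uses Hoeffding's (1948) projection, and Appendix A.7 uses the homogenization of Andersen and Ye (1999).

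## 5 Applications

### 5.1 Surrogate Potentials

Several constructions of a surrogate potential are loss rules.

- The straight path integral is the sum of Aumann–Shapley attributions (Aumann and Shapley 1974). It also serves as an $\alpha$-potential function (Guo, Li, and Zhang 2025).
- Players may move from the reference point one at a time, in a fixed or random order, as in Shapley–Shubik cost sharing (Friedman and Moulin 1999).
- One may take the function whose gradient is closest to $F$ in mean square. This is the continuous analogue of the potential component of Candogan et al. (2011).

Each construction is linear in $F$ and recovers potentials. By Theorem 2, each needs exponentially many queries to minimize to a fixed accuracy. This holds even for smooth, strongly monotone games whose condition number does not grow with $n$.

### 5.2 Resource Allocation

Consider the linear resource allocation game analyzed by Gemp and Mahadevan. Its $N$ users make positive bids with total $s$, receive shares $z=x/s$, and value the resource at $\beta$. The Jacobian is $J=\beta s^{-2}\big(I+(\mathbf 1-2z)\mathbf 1^\top\big)$. Completing a square and computing the norm of the rank-two skew part give

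$$w^\top Jw\ge\beta s^{-2}(1-\|z\|^2)\|w\|^2,\qquad\|J-J^\top\|=2\beta s^{-2}\sqrt{N\|z\|^2-1}.$$

Suppose $s\in[s_0,s_1]$ and $\|z\|^2\le H<1$ on $\mathcal X$. We may then take $\mu=\beta(1-H)/s_1^2$ and $\kappa=2\beta\sqrt{NH-1}/s_0^2$. By Theorem 1(c), the anchored equilibrium earns at least a fraction $1-\kappa^2/(4\mu^2)$ of the optimal *auto*-welfare. This fraction tends to one as the permitted shares become equal.

## 6 Conclusion & Future Work

We determined the additive threshold for efficiently approximating optimal *auto*-welfare, in terms of strong monotonicity and curl. A single anchoring term attains it, both online and offline. No other additive extension of the potential improves on it with subexponentially many queries.

Three constants remain open. The first is the threshold when the Lipschitz constant is also prescribed. The second is the multiplicative threshold, which we locate within a factor of two. The third is the best constant in Theorem 4(b).

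# A Appendix

Throughout, $\omega=\sqrt{\mu^2+\kappa^2}=\mu+4\gamma$.

## A.1 Lemma 1 and Theorem 1: Upper Bounds

*Proof of Lemma 1.* Translate so that $o=0$. Strong monotonicity gives

$$\int_{x\to u}F\ge\langle F(x),u-x\rangle+\frac\mu2\|u-x\|^2 .$$

The circulation around the triangle $(0,x,u)$ is $f(x)+\int_{x\to u}F-f(u)$. Hence

$$f(x)-f(u)\le\langle F(x),x-u\rangle+\kappa\,\mathrm{Area}(0,x,u)-\frac\mu2\|x-u\|^2 .$$

It remains to show that

$$\gamma\|u\|^2+2\gamma\langle x,x-u\rangle+\frac\mu2\|x-u\|^2-\kappa\,\mathrm{Area}(0,x,u)\ge0 .$$

This is clear if $u=0$. Otherwise, by homogeneity, choose planar coordinates with $u=(1,0)$ and $x=(a,b)$, where $b\ge0$. The area is $b/2$, and the left side equals

$$\frac\omega2(a^2+b^2)-\frac{\omega+\mu}2a-\frac\kappa2b+\frac{\omega+\mu}4=\frac\omega2\Big[\Big(a-\frac{\omega+\mu}{2\omega}\Big)^2+\Big(b-\frac\kappa{2\omega}\Big)^2\Big].\qquad\square$$

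*Proof of Theorem 1.* (a) Let $g_t=F_t(x_t)+2\gamma(x_t-o_t)$, so that $\|g_t\|\le G+2\gamma D$. Since projection is nonexpansive,

$$\langle g_t,x_t-u_t\rangle\le\frac{\|x_t-u_t\|^2-\|x_{t+1}-u_t\|^2}{2\eta}+\frac\eta2\|g_t\|^2 .$$

Also $\|x_{t+1}-u_{t+1}\|^2-\|x_{t+1}-u_t\|^2\le2D\|u_{t+1}-u_t\|$. Sum over $t$ and apply (2).

(b) Sum (2) over $t$ at $x=\hat x$. The inner products add up to $T\langle\bar F(\hat x)+2\gamma(\hat x-\bar o),\hat x-u\rangle\le0$.

(c) Put the common reference at $0$. The derivative of $\lambda\mapsto W(\lambda u)$ is $-T\langle\bar F(\lambda u),u\rangle$. This function is therefore $T\mu\|u\|^2$-strongly concave, and it vanishes at $0$. Part (b) with comparator $\lambda u$ gives

$$W(\hat x)\ge\lambda W(u)+T\lambda\Big(\frac\mu2(1-\lambda)-\gamma\lambda\Big)\|u\|^2 .$$

The last term vanishes at $\lambda=\mu/(\mu+2\gamma)=2\mu/(\mu+\omega)$. $\square$

## A.2 The Hard Games

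Every lower bound uses games of one form. Given a unit vector $e$, write $x=se+y$ with $y\perp e$. For parameters $A$, $R$ and $\nu>\mu$, let

$$q_e(x)=\frac A2(s-R)^2+\frac\nu2\|y\|^2 .$$

**Lemma 2.** *Let $H:\mathbb B\to\mathbb R$ be Lipschitz, with $|\partial_sH|\le K$ and $\|\nabla_yH\|\le\kappa$ almost everywhere. If $A\ge\mu+K+\kappa^2/(4(\nu-\mu))$, then $F=\nabla q_e-He$ is a $(\mu,\kappa)$-game.*

*Proof.* Almost everywhere, $J-J^\top=(\nabla_yH)e^\top-e(\nabla_yH)^\top$, which has norm at most $\kappa$. For $w=ae+b$ with $b\perp e$,

$$w^\top Jw-\mu\|w\|^2\ge(A-\mu-K)a^2-\kappa|a|\|b\|+(\nu-\mu)\|b\|^2\ge0.\qquad\square$$

Except in the proof of Theorem 3(b), we take $R=\cos(\alpha/2)$ and $r=\sin(\alpha/2)$ for some $\alpha\in(0,\pi)$. For a unit vector $\theta\perp e$, the points $Re\pm r\theta$ lie in $\mathbb B$, and $q_e$ equals $\nu r^2/2$ at both. The quantity

$$\frac\kappa2Rr-\frac\nu2r^2=\frac{\kappa\sin\alpha+\nu\cos\alpha-\nu}{4} \tag{3}$$

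tends to $\gamma$ as $\nu\downarrow\mu$ and $(\cos\alpha,\sin\alpha)\to(\mu,\kappa)/\omega$.

## A.3 The Cycle Lemma

**Extending the rule.** For a Lipschitz map $B$ that need not be monotone, set

$$\mathcal PB=\mathcal P(B+\lambda\,\mathrm{id})-\frac\lambda2\|\cdot\|^2,$$

where $\lambda$ exceeds the Lipschitz constant of $B$. By Definition 2, this does not depend on $\lambda$. The extension is additive, and hence linear over the rationals. It satisfies $\mathcal P\nabla\psi=\psi-\psi(0)$ for every smooth $\psi$. It is continuous whenever the original rule is.

**A closed polygon.** Let $\alpha=2\pi p/k\in(0,\pi)$ with positive integers $p$ and $k$. In $\mathbb R^2$, let $v_j$ be the unit vector at angle $j\alpha$, so that $v_k=v_0$. For $0\le j<k$, let $e_j$ be the unit vector at angle $(j+\frac12)\alpha$. Let $\theta_j$ be $e_j$ rotated counterclockwise by a right angle. Then

$$v_j=Re_j-r\theta_j,\qquad v_{j+1}=Re_j+r\theta_j .$$

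Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. For $\tau>0$, define

$$\rho(z)=\prod_{j=0}^{k-1}\chi\big(\langle\theta_j,z\rangle/\tau\big),\qquad h_j(s,b)=\int_0^b\rho(se_j+b'\theta_j)\,db' .$$

We have $|\partial_bh_j|\le1$, and $h_j(s,b)=0$ when $|b|\le\tau$. Let $K_0$ bound every $|\partial_sh_j|$ on the unit disk.

For orthonormal $e,\theta\in\mathbb R^n$, put

$$a_j^{e,\theta}(x)=h_j(\langle e,x\rangle,\langle\theta,x\rangle),$$

$$D_j(e,\theta)=\mathcal P(a_j^{e,\theta}e)(Re+r\theta)-\mathcal P(a_j^{e,\theta}e)(Re-r\theta).$$

**Lemma 3** (Cycle Lemma). *For every loss rule and every linear isometry $U:\mathbb R^2\to\mathbb R^n$,*

$$\frac1k\sum_{j=0}^{k-1}D_j(Ue_j,U\theta_j)\ge Rr-8k\tau .$$

*Proof.* Define planar fields by $B_j(se_j+b\theta_j)=h_j(s,b)e_j$. All of them have scalar curl $-\rho$. Hence $B_j-B_0=\nabla\psi_j$ for smooth functions $\psi_j$ on $\mathbb R^2$.

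The field in the definition of $D_j(Ue_j,U\theta_j)$ is $x\mapsto UB_j(U^\top x)$. Let $\ell_j$ be its image under $\mathcal P$. Up to a constant, $\ell_j=\ell_0+\psi_j\circ U^\top$. The increments of $\ell_0$ around the polygon cancel, so

$$\sum_jD_j=\sum_j\big(\ell_j(Uv_{j+1})-\ell_j(Uv_j)\big)=\sum_j\int_{v_j\to v_{j+1}}(B_j-B_0).$$

The field $B_j$ is perpendicular to the $j$th edge, so its integral along that edge is zero. Let $\triangle_j$ be the positively oriented triangle $(0,v_j,v_{j+1})$. The radial sides of these triangles cancel in pairs. Green's theorem now gives

$$\sum_jD_j=-\sum_j\oint_{\partial\triangle_j}B_0=\sum_j\iint_{\triangle_j}\rho .$$

Each triangle has area $Rr$. The density $\rho$ equals $1$ outside $k$ strips of width $4\tau$, and each strip meets the unit disk in area at most $8\tau$. $\square$

## A.4 Theorem 2: No Rule Beats $\gamma$

By (3), we can choose $\nu>\mu$ and $\alpha=2\pi p/k$, and then $\tau>0$, so that

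$$\Delta:=\frac\kappa2(Rr-8k\tau)-\frac\nu2r^2\ge(1-\delta/2)\gamma . \tag{4}$$

Set $A=\mu+\kappa K_0+\kappa^2/(4(\nu-\mu))$. Given $U$ and $j$, write $e=Ue_j$ and $\theta=U\theta_j$, and define

$$F_j^\pm=\nabla q_e\mp\kappa\,a_j^{e,\theta}e .$$

These maps are smooth. By Lemma 2, they and $\nabla q_e$ belong to $\mathcal G_n(\mu,\kappa,L)$, with $L$ independent of $n$, $U$ and $\mathcal P$.

**A common output is bad on average.** Let $\mathrm{err}_j^\pm(x)=\mathcal PF_j^\pm(x)-\inf\mathcal PF_j^\pm\ge0$. Up to a constant, $\mathcal PF_j^\pm=q_e\mp\kappa\,\mathcal P(a_j^{e,\theta}e)$. Compare $x$ with $Re+r\theta$ in $F_j^+$, and with $Re-r\theta$ in $F_j^-$. The two values of $\mathcal P(a_j^{e,\theta}e)$ at $x$ cancel, leaving

$$\mathrm{err}_j^+(x)+\mathrm{err}_j^-(x)\ge2q_e(x)-\nu r^2+\kappa D_j(e,\theta).$$

Since $q_e\ge0$, Lemma 3 shows that any points $x^0,\dots,x^{k-1}\in\mathbb B$ satisfy

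$$\frac1{2k}\sum_j\big(\mathrm{err}_j^+(x^j)+\mathrm{err}_j^-(x^j)\big)\ge\Delta . \tag{5}$$

**The outputs are usually common.** Draw $U$ uniformly. For each $j$, run the algorithm on $\nabla q_{Ue_j}$, using the same random coins in every run. Call the output $x^j$.

Given $Ue_j$ and the coins, the queries of run $j$ are fixed, while $U\theta_j$ is uniform on the unit sphere of $(Ue_j)^\perp$. Let $E$ be the event that, for every $j$, every query $x$ of run $j$ satisfies $|\langle U\theta_j,x\rangle|<\tau$. By Fact 1,

$$\Pr[E^c]\le2k\,e^{cn}e^{-(n-1)\tau^2/2}\le\delta/2$$

for $c=\tau^2/4$ and large $n$. Fix a $U$ for which $E$ has probability at least $1-\delta/2$ over the coins.

The maps $F_j^\pm$ equal $\nabla q_{Ue_j}$ on the open slab $|\langle U\theta_j,x\rangle|<\tau$. On $E$, induction over the queries shows that the algorithm outputs $x^j$ on both $F_j^+$ and $F_j^-$. Errors are nonnegative off $E$. By (5), one of the $2k$ games has expected error at least $(1-\delta/2)\Delta\ge(1-\delta)\gamma$.

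For the online claim, simulate the learner on a repeated game and output its play in a uniformly random round. The expected error of this output is the expected regret divided by $T$. $\square$

## A.5 Theorem 3: NP-Hardness

Let $e$ be the first coordinate vector. Write $x=(s,y)$ and $q=q_e$. For a finite set $S$ of unit vectors in $\mathbb R^{n-1}$ and $\tau\in(0,1)$, define

$$h_S(y)=\max\big(\{0\}\cup\{\langle\theta,y\rangle-\tau:\theta\in S\}\big),\qquad F_S=\nabla q-\kappa h_Se .$$

This is the map of a two-player game with costs $\frac A2(s-R)^2-\kappa sh_S(y)$ and $\frac\nu2\|y\|^2$. Take $A=\mu+\kappa^2/(4(\nu-\mu))$. Since $h_S$ is 1-Lipschitz, Lemma 2 gives $F_S\in\mathcal G_n(\mu,\kappa,L)$, with $L$ independent of $n$ and $S$.

After adding the constant $q(0)$, the path integral loss of $F_S$ is

$$\tilde f_S(s,y)=q(s,y)-\kappa s\int_0^1h_S(ty)\,dt .$$

If $h_S(y)=0$, then $h_S(ty)=0$ for all $t\in[0,1]$. Also $h_S(tb\theta)\ge tb-\tau$ for $\theta\in S$. Consequently,

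$$h_S(y)=0\ \Longrightarrow\ \tilde f_S(s,y)\ge0, \tag{6}$$

$$\tilde f_S(s,b\theta)\le\frac A2(s-R)^2+\frac\nu2b^2-\frac\kappa2sb+\kappa\tau\qquad(\theta\in S,\ s,b\ge0). \tag{7}$$

**Encoding a formula.** Take a Boolean formula in $d$ variables. Let $m$ be the least power of $4$ exceeding $64d/\tau^6$, and let $n=m^2+1$. Read each assignment $z$ as the coefficients of a polynomial of degree less than $d$ over the field with $m$ elements. Let $\theta_z\in\mathbb R^{m^2}$ be the indicator of its graph, divided by $\sqrt m$. Let $S$ consist of the $\theta_z$ for satisfying assignments $z$.

Given a rational $y$ with $\|y\|\le1$, let $\Gamma$ be the set of coordinates on which $y$ exceeds $\tau/(2\sqrt m)$. Then $|\Gamma|\le4m/\tau^2$.

Suppose $\langle\theta_z,y\rangle>\tau$. The coordinates outside $\Gamma$ contribute at most $\tau/2$ to this inner product. By Cauchy–Schwarz, the graph of $z$ therefore contains more than $\tau^2m/4$ points of $\Gamma$. Our choice of $m$ gives

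$$\tau^2m/4>2\sqrt{dm}/\tau\ge\sqrt{d|\Gamma|}.$$

Fact 2 lists all such $z$ in polynomial time, and we can test which of them satisfy the formula. Thus $h_S$ and $F_S$ can be evaluated exactly in polynomial time when the parameters are rational. Moreover, any $y$ with $h_S(y)>0$ yields a satisfying assignment.

**Part (a).** By (3), choose rational $R,\nu,\tau$ such that

$$\frac\kappa2Rr-\frac\nu2r^2-\kappa\tau\ge(1-\delta/2)\gamma . \tag{8}$$

If the formula is satisfiable, (7) with $(s,b)=(R,r)$ gives $\min\tilde f_S\le-(1-\delta/2)\gamma$. Any point with error at most $(1-\delta)\gamma$ then has $\tilde f_S<0$. By (6), it has $h_S(y)>0$. So the task decides satisfiability.

**Part (b).** First let $\mu>0$. Take $\nu=A=\mu+\kappa/2$, so that $\kappa=2A\xi$, and take $R=(1-\xi^2)/2$. The *auto*-welfare is $W=q(0)-\tilde f_S$. By (6), a point with $h_S(y)=0$ has

$$W\le q(0)=A(1-\xi^2)^2/8 .$$

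If the formula is satisfiable, (7) with $(s,b)=(1/2,\xi/2)$ gives

$$\max W\ge A(1-\xi^2)/8-\kappa\tau .$$

For small rational $\tau$, a point with ratio $1-\xi^2+\delta$ must therefore have $h_S(y)>0$.

For $\mu=0$, use the games for a small positive modulus, chosen so that $1-\xi^2<\delta/2$, with $\delta/2$ in place of $\delta$. $\square$

## A.6 Theorem 4: Full Information

In both parts we draw the whole sequence at random in advance. Averaging then gives a fixed sequence.

**Part (a).** Use the games $F_S$, with parameters satisfying (8). Choose an integer $M\ge2$ with $\kappa/(M\tau^2)\le\delta\gamma/2$.

For $T\le cn$, with $c$ small and $n$ large, we have $M^{2T}e^{-(n-1)\tau^4/8}<1$. By Fact 1, there are then unit vectors $\theta_w$, indexed by words $w\in[M]^T$, with pairwise inner products at most $\tau^2/2$.

Suppose $\|y\|\le1$ and that $l\ge1$ of these vectors satisfy $\langle\theta_w,y\rangle>\tau$. The squared norm of their sum exceeds $l^2\tau^2$ and is at most $l+l^2\tau^2/2$. Hence $l<2/\tau^2$.

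Draw a uniform word $w^*$. Let $S_t$ contain the vectors whose words agree with $w^*$ in the first $t$ letters, and set $F_t=F_{S_t}$. The play $x_t=(s_t,y_t)$ is independent of the $t$th letter. Therefore $h_{S_t}(y_t)>0$ with probability at most $2/(M\tau^2)$.

We always have $\tilde f_S\ge-\kappa/2$. With (6), this gives $\mathbb E\tilde f_{S_t}(x_t)\ge-\delta\gamma/2$. By (7) and (8), the comparator $(R,r\theta_{w^*})$ has loss at most $-(1-\delta/2)\gamma$ in every round. This proves (a).

**Part (b).** Put $\kappa'=0.49\kappa$. From $\gamma=\kappa^2/(4(\omega+\mu))$ we get $\gamma(\mu,\kappa')\ge0.24\gamma$. As in (4), choose $\nu,\alpha,\tau$ such that

$$\frac{\kappa'}2(Rr-8k\tau)-\frac\nu2r^2\ge\gamma/5 . \tag{9}$$

The rule is continuous, so each $D_j$ is continuous. Averaging Lemma 3 over $U$ gives an index $j$ and a unit vector $e$ with

$$\mathbb E_\theta D_j(e,\theta)\ge Rr-8k\tau, \tag{10}$$

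where $\theta$ is uniform on the unit sphere of $e^\perp$. Write $a_\theta=a_j^{e,\theta}$, $\bar a=\mathbb E_\theta a_\theta$, and $\mathcal Qa=\mathcal P(ae)$.

*Combining many directions.* Draw independent copies $\theta_w$ of $\theta$, indexed by $w\in\{\pm1\}^T$. Define

$$H_t=\max_w(w_ta_{\theta_w})_+-\max_w(-w_ta_{\theta_w})_+,$$

$$\tilde H_t=H_t+\sum_w\mathbb E\big[w_ta_{\theta_w}-H_t\,\big|\,\theta_w\big].$$

Exchanging every $\theta_w$ with $\theta_{-w}$ negates $H_t$, so $\mathbb EH_t=0$. Since also $\sum_ww_t=0$,

$$\mathbb E[\tilde H_t\mid\theta_w]=w_t(a_{\theta_w}-\bar a). \tag{11}$$

*The correction is small.* The function $w_ta_{\theta_w}-H_t$ is $3(1+K_0)$-Lipschitz. It vanishes near $x$ unless $|\langle\theta_{w'},x\rangle|\ge\tau$ for some $w'\ne w$. For each $x$, that event has probability at most $2^{T+1}e^{-(n-1)\tau^2/2}$.

Integrating derivatives along segments and using Fubini's theorem, the Lipschitz constant of $\tilde H_t-H_t$ is at most

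$$3(1+K_0)\,2^{2T+1}e^{-(n-1)\tau^2/2}.$$

This is below $0.01$ for $T\le cn$, with $c$ small and $n$ large. Hence $\|\nabla_y\tilde H_t\|\le2.01$ and $|\partial_s\tilde H_t|\le2K_0+0.01$ almost everywhere. Also $\tilde H_t(0)=0$.

*The games.* Draw an independent uniform $\sigma\in\{\pm1\}^T$, and set

$$F_t=\nabla q_e-\sigma_t\kappa'\tilde H_te,\qquad A=\mu+\kappa(K_0+1)+\frac{\kappa^2}{4(\nu-\mu)} .$$

By Lemma 2, these games lie in $\mathcal G_n(\mu,\kappa,L)$, with $L$ independent of $n$ and $T$. Up to a constant, the loss is $f_t=q_e-\sigma_t\kappa'\mathcal Q\tilde H_t$. The sign $\sigma_t$ is independent of the pair $(x_t,\tilde H_t)$, so $\mathbb Ef_t(x_t)\ge0$.

*The comparators.* The function $\tilde H_t$ depends continuously on the vectors $\theta_w$ in the uniform norm, and its Lipschitz constant is bounded. Its conditional expectation is thus a uniform limit of finite averages. By additivity and continuity, $\mathcal Q$ commutes with that expectation.

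Take $u^+=Re+r\theta_\sigma$ and $u^-=Re-r\theta_{-\sigma}$. Condition on $\sigma$ and on the relevant vector $\theta_{\pm\sigma}$. Then (11) gives

$$\mathbb Ef_t(u^\pm)=\frac\nu2r^2\mp\kappa'\,\mathbb E_\theta\big[\mathcal Q(a_\theta-\bar a)(Re\pm r\theta)\big].$$

When we average these two equations, the terms in $\bar a$ cancel, because $\theta$ and $-\theta$ have the same law. By (9) and (10),

$$\tfrac12\mathbb E\big[f_t(u^+)+f_t(u^-)\big]=\frac\nu2r^2-\frac{\kappa'}2\mathbb E_\theta D_j(e,\theta)\le-\gamma/5 .$$

The best comparator does at least as well as the average of $u^+$ and $u^-$ in total loss. Summing over $t$ proves (b). $\square$

## A.7 Theorem 5: Radial Convexity

Put $o=0$. The derivative of $t\mapsto f(tx)$ is $\langle F(tx),x\rangle$, which is nondecreasing when $F$ is monotone. This proves the first claim.

For the converse, let $e$ be the vector in the definition of a corner, and write $x=se+y$ with $y\perp e$. Define

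$$Z(x)=y-\frac{\|y\|^2}{s}e,\qquad Z(0)=0 .$$

Since $\|y\|/s\le1/c_0$, the map $Z$ is Lipschitz on $\mathcal X$. Since $\langle Z(x),x\rangle=0$, its path integral loss is identically zero.

Fix $x\ne0$ in $\mathcal X$. Split a vector $w$ into parts $w_\parallel$ and $w_\perp$, parallel and perpendicular to $x$. Differentiating $Z$ gives

$$w^\top J_Z(x)\,w=\Big\|w-\frac{\langle e,w\rangle}{s}x\Big\|^2\ge\|w_\perp\|^2 .$$

Let $g_\epsilon=g-g(0)+\epsilon\|\cdot\|^2$, and let $M$ bound $\|\nabla^2g_\epsilon\|$ on $\mathcal X$. Convexity of $g$ along the segment from $0$ to $x$ gives

$$w^\top\nabla^2g_\epsilon(x)\,w\ge2\epsilon\|w_\parallel\|^2-2M\|w_\parallel\|\|w_\perp\|-M\|w_\perp\|^2\ge-\Big(M+\frac{M^2}{2\epsilon}\Big)\|w_\perp\|^2 .$$

Hence $\nabla g_\epsilon+(M+M^2/(2\epsilon))Z$ is a Lipschitz monotone map, and its path integral loss is $g_\epsilon$. $\square$
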